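# Limits of optimizing ride-pooling services on a multi-zone queuing network: A tight approximation threshold for long trips

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Ouyang (2022) plan a two-seat ride-pooling service by choosing idle-vehicle counts, zone-level routes and rebalancing flows in a steady-state model that gives each request to the nearest suitable vehicle. This study determines how well their nonlinear program can be solved in polynomial time. We consider rectangular regions in which the average trip crosses many zones and travelling passengers far outnumber zones. Let $\gamma$ be the hourly vehicle cost, $\beta$ the value of time, and $\rho=(2\gamma+\beta)/(\gamma+\beta)$. In this regime, two idle vehicles per zone and arbitrary routes cost at most $\rho+o(1)$ times the optimum. We prove that every fixed ratio below $\rho$ is NP-hard to achieve, even on a single two-way corridor, where there are no routes to choose. On three rows of zones, the optimal cost is equally hard to approximate when idle counts are prescribed and routes are optimized. The threshold is $31/18$ at the original default parameters, and $2$ for fleet size. Finally, we construct corridors on which pooling only passengers with the same destination zone beats the model's global optimum by a factor approaching $\rho$.

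## 1. Introduction

Ride-pooling allows a transportation network company (TNC) to carry several passengers in one vehicle. With two seats it can nearly halve the fleet, but the saving depends on who is paired with whom. In many planning models the TNC does not choose these pairs. It deploys and routes vehicles, and a fixed dispatching rule does the rest.

Daganzo and Ouyang (2019) describe such services by a queuing network of vehicle states, and Daganzo et al. (2020) add detour guarantees. Wang et al. (2021) predict matches on a road network under a prescribed rule, and Zhu et al. (2025) route partially occupied vehicles toward likely matches. Liu and Ouyang (2022) extend the queuing network to many zones with heterogeneous demand. They optimize deployment, routes and rebalancing by gradient-based search, and note that the resulting designs need not be globally optimal.

Several related problems are tractable. Rebalancing a non-shared fleet is a linear program (Pavone et al., 2012). When the platform chooses the matches, Paparella et al. (2023) optimize a relaxed pooling objective in polynomial time, and the fluid matching problem of Shen et al. (2026) is linear for fixed prices.

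Known hardness results concern other decisions. Assigning a finite list of requests to vehicles is NP-hard (Bei and Zhang, 2018; Gu et al., 2020). Placing individual taxis against random demand is NP-hard to approximate within any factor below $1.0234$ (Caragiannis et al., 2026). The optimal throughput of a matching queue with abandonment is NP-hard to estimate within a small constant error (Yan and Varma, 2026). These results do not cover a program whose variables are all continuous and whose matches follow a fixed rule. We know of no earlier hardness result or approximation guarantee for the multi-zone program.

This paper gives matching bounds for rectangular regions, in the limit where the average trip crosses many zones and travelling passengers far outnumber zones. A design chosen without any search over deployment or routes is within a factor $\rho=(2\gamma+\beta)/(\gamma+\beta)$ of optimal (Theorem 1). Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm guarantees a smaller constant, whether it optimizes deployment alone or routes alone (Theorems 2 and 3). The constant $\rho$ is also the worst-case cost ratio between a non-shared service and a perfectly pooled one. Hence no efficient planner can secure a fixed share of the pooling benefit, even when some design secures nearly all of it. Stricter matching criteria, in contrast, recover the whole benefit at high demand (Theorem 4).

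The main contribution is the reduction behind Theorems 2 and 3. It uses idle vehicles to switch pooling off at chosen zones. It then uses vehicles finishing their trips to test inequalities, and passing vehicles to relay any violation to a long trip. Attaching a dominant cost to a feasibility question is a classical device (Sahni and Gonzalez, 1976). The loss from pairing long trips with short ones is also known: Ma et al. (2025) prove a constant loss per job for a greedy rule on a line. Here the loss has to survive every choice of deployment, routes and rebalancing.

Section 2 states the model and the threshold. Section 3 constructs the worst-case instances, and Section 4 concludes. The lemmas are proved in the appendices.

## 2. Methodology

### 2.1 Model Setting

The region is a rectangular array of $K$ square zones. Distance is measured in zone sides, and time in units needed to drive one side. Let $L_{ij}$ be the Manhattan distance between zones $i$ and $j$. Trips from $i$ to $j$ arise at rate $\lambda_{ij}\ge0$, and we write
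$$\Lambda=\sum_{i,j}\lambda_{ij},\qquad \mathcal L=\sum_{i,j}\lambda_{ij}L_{ij}>0 .$$

A *caller* is a new passenger. A *seeker* is a vehicle with one passenger on board and no pending pickup. A *full* vehicle has two passengers on board. For $k\ne i$, the destinations that can be combined with $k$ without a zone-level detour form the set
$$\Omega_{ik}=\{j\ne i:\ L_{ij}+L_{jk}=L_{ik}\ \text{ or }\ L_{ik}+L_{kj}=L_{ij}\}.$$

A *design* specifies the number $u_i>0$ of idle vehicles in each zone, with total $U=\sum_i u_i$. It also specifies the fraction $\delta_{ij,i'}$ of seekers bound for $j$ that leave $i$ for its neighbor $i'$. Only neighbors closer to $j$ may be used.

### 2.2 Multi-zone Queuing Network Model

We restate Eqn. (4)–(11) of Liu and Ouyang (2022), with intermediate variables eliminated. Let $x_{ij}$ be the number of seekers in zone $i$ bound for $j$. Seekers with $j=i$ are called *local*.

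The callers of zone $i$ fall into classes $\kappa$ with rates $\lambda_\kappa$. A fraction $w_{\kappa j}$ of the seekers bound for $j$ is suitable for class $\kappa$.

- Each $k\ne i$ gives a class of rate $\lambda_{ik}$. It has $w_{\kappa j}=1$ for $j\in\Omega_{ik}$. It has $w_{\kappa i}=1/2$ if $i$ and $k$ share a row or column, and $w_{\kappa i}=1/4$ otherwise.
- Each of the four diagonal directions gives an intra-zonal class of rate $\lambda_{ii}/4$. It has $w_{\kappa i}=2/9$, and $w_{\kappa j}=1$ for $j\neq i$ in the corresponding closed quadrant.

All other weights are zero. Class $\kappa$ has $N_\kappa=u_i+\sum_jw_{\kappa j}x_{ij}$ suitable vehicles, each equally likely to be the nearest. Writing $\kappa\to k$ for the classes of zone $i$ with destination $k$, put
$$p^i_{0k}=\sum_{\kappa\to k}\frac{\lambda_\kappa u_i}{N_\kappa},\qquad p^i_{jk}=\sum_{\kappa\to k}\frac{\lambda_\kappa w_{\kappa j}x_{ij}}{N_\kappa},\qquad h_{ij}=\sum_\kappa\frac{\lambda_\kappa w_{\kappa j}}{N_\kappa}.\tag{1}$$
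Callers bound for $k$ receive idle vehicles at rate $p^i_{0k}$, and seekers bound for $j$ at rate $p^i_{jk}$. Each such seeker is matched at rate $h_{ij}$.

After a match with both destinations outside the current zone, the full vehicle drives to the nearer one. Let $f_{ij}$ be the rate of these vehicles arriving in $i$ with passengers for $i$ and $j$, where $j=i$ is allowed. Let $g_{ij}$ be the rate at which seekers bound for $j$ leave $i$ unmatched, or become idle if $j=i$. Seekers then enter $i$ at rate
$$c_{ij}=\sum_{i'\ne j}\delta_{i'j,i}\,g_{i'j}.\tag{2}$$

Each seeker state is fed by three streams $(r,t)$, where $r$ is the rate and $t$ is the time spent in the state if no match occurs:
$$\begin{aligned}
j\ne i:&\quad (c_{ij},1),\quad (p^i_{0j}+f_{ij},\tfrac12),\quad (p^i_{ij}+p^i_{ji},\tfrac13);\\
j=i:&\quad (c_{ii},\tfrac56),\quad (p^i_{0i}+f_{ii},\tfrac23),\quad (p^i_{ii},\tfrac12).
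\end{aligned}\tag{3}$$
A *steady state* is a nonnegative solution of Eqn. (1)–(3) and
$$g_{ij}=\sum_{(r,t)}re^{-h_{ij}t},\qquad x_{ij}=\sum_{(r,t)}r\int_0^te^{-h_{ij}\xi}\,d\xi .\tag{4}$$
For $h_{ij}>0$, the second equation is the original conservation law $\sum r=g_{ij}+h_{ij}x_{ij}$. For $h_{ij}=0$, the original equations leave $x_{ij}$ undetermined. Eqn. (4) then uses their limit, which is Little's law. Likewise, a zero flow contributes no vehicles to any state.

A steady state is *feasible* if every $N_\kappa>1$. We do not assume that steady states are unique.

### 2.3 Performance Evaluation

Rebalancing removes a net flow $g_{ii}-\sum_kp^i_{0k}$ from zone $i$. As in the original solution approach, it is chosen optimally by a transportation problem.

The fleet $M$ consists of the idle vehicles, the seekers, and the vehicles in the four activities below, each counted as rate times duration. Eqn. (12) of Liu and Ouyang (2022) gives the exact durations, but we need only their ranges.

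| Activity | Duration |
|---|---|
| Picking up a caller of class $\kappa$ | $0.63/\sqrt{N_\kappa}$ |
| Driving full from $i$ to the nearer destination zone $j$ | between $L_{ij}-3/2$ and $L_{ij}$ |
| Driving full to a drop-off in the current zone | between $0$ and $1$ |
| Rebalancing from $i$ to $j$ | $L_{ij}$ or $L_{ij}+1/3$ |

The two middle ranges hold because the residual times $\tilde T$ in that equation are weighted averages of terms $t/(1-e^{-ht})-1/h\in[0,t]$ with $t\le1$.

Let $P$ be the number of assigned or onboard passengers. For fixed $\gamma>0$ and $\beta\ge0$, the cost is
$$\Gamma=\gamma M+\beta P .$$
The original objective is this cost divided by the total trip rate, which does not affect ratios.

For a zone-to-zone flow $y\ge0$, define its *mileage* as $\sum L_{ij}y_{ij}$, and let $\operatorname{div}y$ be its vector of net outflows. Let $y^1$ and $y^2$ be the inter-zonal flows of seekers and of full vehicles, with mileages $S$ and $D$. Let $B$ be the least mileage of a flow with divergence $-\operatorname{div}(y^1+y^2)$. Let $W$ be the least mileage of a flow with divergence $-\operatorname{div}\lambda$.

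**Lemma 1.** *Every design has a steady state. Every feasible steady state satisfies*
$$\bigl|\Gamma-\gamma(U+S+D+B)-\beta\mathcal L\bigr|\le5(\gamma+\beta)\Lambda,\tag{5}$$
$$\tfrac12(\mathcal L+W)\le S+D+B\le\min\bigl\{\mathcal L+W,\ \tfrac12(\mathcal L+W)+S\bigr\}.\tag{6}$$
*These statements remain true if some of the weights $w_{\kappa j}$ are replaced by zero.*

Appendix B gives the proof. The quantity $\mathcal L+W$ is the familiar workload of a non-shared fleet (Pavone et al., 2012; Treleaven et al., 2013). Accordingly, define
$$\Gamma_{\rm taxi}=\gamma(\mathcal L+W)+\beta\mathcal L,\qquad \Gamma_{\rm pool}=\tfrac12\gamma(\mathcal L+W)+\beta\mathcal L .$$

### 2.4 Optimization Model and Approximation Threshold

Let $\mathrm{OPT}$ be the infimum of $\Gamma$ over all designs and their feasible steady states. Put
$$\rho=\frac{2\gamma+\beta}{\gamma+\beta},\qquad \sigma=\frac{\Lambda+K}{\mathcal L}.$$
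The parameter $\sigma$ is small when the mean trip length $\mathcal L/\Lambda$ and the passenger load per zone $\mathcal L/K$ are both large.

**Theorem 1.** *Every feasible steady state satisfies*
$$\Gamma_{\rm pool}-5(\gamma+\beta)\Lambda\ \le\ \Gamma\ \le\ \Gamma_{\rm taxi}+\gamma U+5(\gamma+\beta)\Lambda .$$
*If $\sigma<1/10$, then with $u_i\equiv2$ and arbitrary routes, every steady state is feasible and costs at most $\frac{\rho+10\sigma}{1-10\sigma}\,\mathrm{OPT}$.*

*Proof.* The first claim follows from Lemma 1. Reversing all trips shows $W\le\mathcal L$, so $\Gamma_{\rm taxi}\le\rho\,\Gamma_{\rm pool}$. If $u_i\equiv2$, then every $N_\kappa\ge2$. Since $\Gamma_{\rm pool}\ge(\gamma+\beta)\mathcal L/2$, the additive terms on each side are then at most $10\sigma\Gamma_{\rm pool}$. ∎

The next two theorems show that the constant $\rho$ cannot be lowered. Fix $0<\varepsilon<\rho-1$.

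**Theorem 2.** *It is NP-hard to approximate $\mathrm{OPT}$ within a factor $\rho-\varepsilon$. It is also NP-hard to find a design that has a feasible steady state of cost at most $(\rho-\varepsilon)\mathrm{OPT}$. Both statements hold even if the region is one row of zones, each zone sends trips to at most one destination, all rates are integers at most $K$, and $\sigma\le\varepsilon$.*

**Theorem 3.** *Suppose the idle counts $u_i\ge2$ are part of the input. It is NP-hard to approximate the least cost over all routes within a factor $\rho-\varepsilon$, even if the region has three rows, $\sigma\le\varepsilon$ and $U\le\varepsilon\mathcal L$.*

The original default values $\gamma=52$ and $\beta=20$ give $\rho=31/18\approx1.72$. Minimizing the fleet corresponds to $\beta=0$ and $\rho=2$.

## 3. Worst-case Analysis

### 3.1 Corridor Case

#### 3.1.1 Stations

A *station* is a zone $i$ with three properties:

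- all its callers go to one zone $d\ne i$, at a rate $\lambda>0$;
- $f_{ij}=0$ for every $j\in\Omega_{id}$;
- either $i$ and $d$ share a row or column, or no trip ends in $i$.

A *stray* is a seeker that enters the station with a destination in $\Omega_{id}$. Let $C$ be the rate of strays, and let $V=c_{ii}+f_{ii}$ be the inflow of local seekers. Write $u=u_i$ and $h=\lambda/N_\kappa>0$, where $\kappa$ is the class bound for $d$.

By Eqn. (1)–(4), strays, idle vehicles and local seekers take callers at respective rates $a$, $p$ and $z$, where
$$a=C(1-e^{-h}),\qquad p=hu,\qquad V(1-e^{-h/3})\le z\le V.\tag{7}$$
We say that the station *opens* vehicles at rate $s=p+z$. Of these, a flow $g=pe^{-h/2}+ze^{-h/3}$ leaves with one passenger. The remaining flow $\theta=s-g$ takes a second caller at the same station, and we call these vehicles *twins*. Counting callers gives
$$\lambda=a+g+2\theta=a+2s-g .\tag{8}$$
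The *defect* $\Delta=a+g$ is the rate of callers who do not ride in twins. Seekers with destinations in $\Omega_{id}$ leave the station at rate $C'=C-a+g$.

**Lemma 2.** *The following hold at a station in every steady state.*

1. *$\Delta\ge\min\{C,\lambda/3\}$.*
2. *If $\Delta\le\lambda/3$, then $2V\le\lambda+\Delta+2V(3\Delta/\lambda)^{2/3}$.*
3. *$\theta\le\lambda h$ and $\theta C\le\lambda^2$.*
4. *If $u=2$ and $C+2V\le\lambda-Q$ with $Q>0$, then $g\le C'\le2\lambda e^{-Q/12}$.*
5. *If $u=2$, $V=0$ and $C\ge2\lambda$, then $s\le2$ and $a\ge\lambda-4$.*

Appendix C gives the proof. Parts 1–3 hold for every idle count, so the planner cannot evade them.

#### 3.1.2 Demand Pattern

We reduce from Exact Cover by 3-Sets. The input is a family of $n$ triples on $3m$ elements, and the question is whether $m$ of the triples cover all elements. This is NP-complete even if each element lies in at most three triples (Garey and Johnson, 1979, problem SP2). We may assume that each element lies in some triple, so $m\le n$. We may also assume that $n$ exceeds any given constant. Constants in $O(\cdot)$ depend only on $\gamma$ and $\beta$.

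Set
$$q=n^{14},\quad \mu=n^2q,\quad \alpha=n^6q,\quad \nu=n^{-13}q=n,\quad \ell=n^{29},\quad T=n+3m+2 .$$

The zones have integer positions, increasing eastward. The zone at $-2k$ is *gate* $k$, for $k=1,\dots,T$, so gate 1 is the easternmost. The zone at $-2T-2$ is the *trunk* station.

The $6n$ zones immediately west of position $-2T-3$ form $n$ *blocks*, one for each triple. From west to east, a block contains a *guard*, a *switch*, one station for each of its three elements, and a *collector*. Gates $3,\dots,T$ are assigned one to each guard and one to each element. The only trips are the following.

| Origin | Rate | Destination |
|---|---|---|
| Guard | $\mu$ | its own gate |
| Switch | $\alpha$ | gate 1 |
| Element station | $\mu$ | the gate of that element |
| Collector | $\alpha$ | gate 2 |
| Gate $k$ | $\lambda_k=2V_k^*+q$ | position $-2k-3$ |
| Trunk | $\nu$ | position $-2T-2-\ell$ |

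The targets $V_k^*$ are
$$V_1^*=\Bigl(n-\frac m2\Bigr)\alpha,\qquad V_2^*=\frac{m\alpha+3(n-m)\mu}2,\qquad V_k^*=\frac\mu2\quad(k\ge3).$$
They sum to $n\alpha+2n\mu$, which is exactly half the eastbound demand. The corridor runs from the trunk destination to gate 1. Thus $K=\ell+O(n)$, $\Lambda=O(n^7q)$ and $\mathcal L\ge\nu\ell=n^{16}q$. All rates are integers at most $K$, and $\sigma=O(1/n)$.

Every origin is a station. Indeed, the gates are the only origins at which trips end. Those trips are eastbound, whereas the gates' callers are westbound. A subscript $k$ will refer to gate $k$, and a subscript $T+1$ to the trunk. Two facts hold in every steady state.

**(F1)** $V_k$ is the rate of eastbound vehicles leaving the last block whose farther, or only, destination is gate $k$. This holds because eastbound passengers board only in the blocks and alight only at the gates.

**(F2)** $C_1=0$, and $C_{k+1}=\Delta_k$ for $1\le k\le T$. The strays at gate $k$ are all bound for position $-2k-1$, where there are no callers. A caller of gate $k$ therefore enters position $-2k-2$ alone exactly when that caller is not in a twin.

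The construction works as follows. A switch with few idle vehicles selects its triple. A switch with many releases strays, which absorb the callers of its element stations. The gates test whether the selection is an exact cover. If a test fails, (F2) carries the resulting defect to the trunk, where it prevents the long trips from being paired with each other.

#### 3.1.3 Optimal Design and System Performance

Let $\theta_*=\theta_{T+1}$ be the twin rate at the trunk. Appendix D proves the next three lemmas.

**Lemma 3.** *Every feasible steady state has*
$$\Gamma=\bigl(2\gamma(\nu-\theta_*)+\beta\nu\bigr)\ell+\gamma U+O(\nu\ell/n).$$

**Lemma 4.** *Suppose an exact cover exists. Put $n^{14}q$ idle vehicles at the switch of each triple outside the cover, and two in every other zone. Then every steady state is feasible and has $\theta_*\ge\nu/2-1$.*

**Lemma 5.** *Suppose some steady state of a design has $\theta_*>\nu/n$. Then an exact cover exists. Moreover, the triples whose switches have at most $\alpha$ idle vehicles form one.*

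*Proof of Theorem 2.* The instance can be built in polynomial time. The design in Lemma 4 has $U\le n^{15}q+2K=O(\nu\ell/n)$. If an exact cover exists, Lemmas 1, 3 and 4 therefore give
$$\mathrm{OPT}\le\bigl(\gamma+\beta+O(1/n)\bigr)\nu\ell .\tag{9}$$
By Lemma 3, every feasible steady state with $\theta_*\le\nu/n$ has
$$\Gamma\ge\bigl(2\gamma+\beta-O(1/n)\bigr)\nu\ell .\tag{10}$$
If no exact cover exists, Lemma 5 shows that Eqn. (10) applies to all designs. The ratio of the two bounds tends to $\rho$, which proves the first statement.

If a cover exists and $n$ is large, every feasible steady state of cost at most $(\rho-\varepsilon)\mathrm{OPT}$ violates Eqn. (10). Lemma 5 then recovers a cover from the idle counts alone, without solving the steady-state equations. This proves the second statement. ∎

### 3.2 Three-row Case

*Proof of Theorem 3.* Place the corridor in row $0$ of a region with rows $-1,0,1$, and let $\varphi=n^{14}q$. For each switch, at position $(i,0)$, add two origins:

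- a *feeder* at $(i,1)$, with trips of rate $\varphi$ to the switch;
- a *source* at $(i+1,1)$, with trips of rate $3\varphi$ to $(i,-1)$.

Prescribe $30\varphi$ idle vehicles at each source and two in every other zone.

A seeker bound for $(i,-1)$ is a stray at the feeder, but is unsuitable for every caller in row $0$. All origins are therefore stations, and (F1) and (F2) still hold. The only effect on the corridor stations is that the inflow $V$ at a switch now equals the rate at which its feeder opens vehicles.

The new trips have length at most three and total rate $O(n^{15}q)=O(\nu\ell/n)$. Hence Lemma 3 still holds, $\sigma=O(1/n)$ and $U=O(\nu\ell/n)$. The proof of the first conclusion of Lemma 5 allows any $V$ at the switches. If there is no exact cover, Eqn. (10) thus holds for all routes.

Now suppose a cover exists. A source has $C=0$ and $h\le1/10$. By Lemma 2(3) and Eqn. (8), it releases seekers at rate $g\ge2\varphi$.

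- For a triple in the cover, route these seekers west through the feeder. Lemma 2(5) gives $V\le2$ at the switch.
- For any other triple, route them south. The feeder then has $a=0$, so $V\ge\varphi/2$ at the switch. There, $V(1-e^{-h/3})\le\alpha$ forces $h=O(n^{-8})$.

These are the only properties of the switches used in the proof of Lemma 4. Eqn. (9) follows, and so does the theorem. ∎

### 3.3 Sensitivity to the Matching Criteria

Consider the *same-destination rule*, under which an inter-zonal caller may join only a seeker with the same destination zone. All other weights $w_{\kappa j}$ are set to zero, and the rest of the model is unchanged. It is well understood that dense demand lets nearly identical trips be paired (Paparella et al., 2023; Ma et al., 2025). The next theorem compares this with the global optimum under the original criteria.

**Theorem 4.** *Under the same-destination rule, with $u_i\equiv2$ and arbitrary routes, every steady state has*
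$$\Gamma\le\Gamma_{\rm pool}+5(\gamma+\beta)\Lambda+2\gamma\Bigl(K+\sum_{i,j:\,\lambda_{ij}>0}L_{ij}\Bigr).\tag{11}$$
*There are corridor instances with $\sigma\le\varepsilon$ on which $\mathrm{OPT}$, under the original criteria, is at least $\rho-\varepsilon$ times this bound.*

*Proof.* For $j\ne i$, the only streams are $(c_{ij},1)$ and $(2h_{ij},\frac12)$. Hence
$$g_{ij}-c_{ij}\le2h_{ij}e^{-h_{ij}/2}<2,$$
and $g_{ij}=c_{ij}$ if $\lambda_{ij}=0$. Each seeker move reduces the remaining distance by one, so
$$S=\sum_{i\ne j}(g_{ij}-c_{ij})L_{ij}\le2\sum_{i,j:\,\lambda_{ij}>0}L_{ij}.$$
Lemma 1 now gives Eqn. (11).

For the second claim, take the triples $\{1,2,3\}$, $\{3,4,5\}$ and $\{5,6,1\}$, together with $n-3$ disjoint triples on new elements. There is no exact cover, so $\mathrm{OPT}$ obeys Eqn. (10). The right side of Eqn. (11) is at most $(\gamma+\beta+O(1/n))\nu\ell$. ∎

The last term of Eqn. (11) does not grow when demand is scaled up. For long trips and sufficiently high demand, the rule therefore approaches $\Gamma_{\rm pool}$ with no search over deployment or routes. Conversely, the lower bound in Theorem 1 survives the removal of any allowed matches. No such restriction can improve on $\mathrm{OPT}$ by more than a factor $\rho+O(\sigma)$ as $\sigma\to0$.

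## 4. Conclusion

As $\sigma\to0$, the best polynomial-time approximation ratio for the multi-zone ride-pooling program on rectangular regions is $(2\gamma+\beta)/(\gamma+\beta)$, unless $\mathrm P=\mathrm{NP}$. Deployment and routing each cause this difficulty on their own. Under the same assumption, no efficient replacement for gradient-based search can improve the worst-case guarantee. Refusing some detour-free matches can, and in the worst case it gains the same factor over the exact optimum.

These results concern the steady-state equations, rather than the stochastic system they approximate. The hard instances have very long trips and very uneven demand. The original numerical examples have trips of only a few zones, so $\sigma>1/10$ there, and nothing here shows that the reported designs are poor. The exact threshold for short trips remains open, as does the complexity of a corridor on which all trips run in one direction.

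## Appendix A. List of Key Notation

| Notation | Description |
|---|---|
| $K,\ \Lambda,\ \mathcal L$ | Number of zones, total trip rate, passenger mileage |
| $u_i,\ U,\ x_{ij}$ | Idle vehicles in a zone, all idle vehicles, seekers |
| $S,\ D$ | Inter-zonal mileage of seekers and of full vehicles |
| $B,\ W$ | Least rebalancing mileage with and without pooling |
| $C,\ C',\ V$ | Stray inflow, suitable-seeker outflow and local-seeker inflow at a station |
| $s,\ \theta,\ \Delta$ | Opening rate, twin rate and defect at a station |
| $\mu,\ \alpha,\ \nu$ | Trip rates of guards and element stations, of switches and collectors, and of the trunk |
| $\ell,\ T$ | Trunk trip length, number of gates |

## Appendix B. Flow Conservation, and Proof of Lemma 1

Each caller contributes to exactly one of the second or third streams in Eqn. (3), in the origin zone or through some $f_{ij}$. These streams therefore have total rate $\Lambda$. This holds for every $x\ge0$, whether or not it is a steady state.

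### B.1 Existence

We use a standard fixed-point argument; see Wang et al. (2021) for an existence result in a related model. Given $x\in[0,\Lambda]^{K\times K}$, compute $p$, $h$ and $f$ from Eqn. (1). Compute $c$ and $g$ from Eqn. (2)–(4), in decreasing order of $L_{ij}$. Let $x'$ be the value of the second formula in Eqn. (4).

The map $x\mapsto x'$ is continuous because $N_\kappa\ge u_i>0$. Seeker moves are acyclic and create no flow, so the inflow to each state is at most $\Lambda$. As $t\le1$, we get $x'_{ij}\le\Lambda$. Brouwer's theorem gives a fixed point.

### B.2 Mileage

For $j\ne i$, combine $\sum r=g_{ij}+\sum_kp^i_{jk}$ with $\lambda_{ij}=p^i_{0j}+\sum_kp^i_{kj}$, where $k$ ranges over zones. This gives
$$\lambda_{ij}+c_{ij}+f_{ij}=g_{ij}+\sum_{k\ne i}\bigl(p^i_{jk}+p^i_{kj}\bigr).$$
Thus the passengers bound for $j$ form a flow with supplies $\lambda_{ij}$ and sink $j$. By the definitions of $\delta$ and $\Omega$, each of their moves lies on a shortest path to $j$. Summing over $j$ yields
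$$S+2D=\mathcal L,\qquad \operatorname{div}(y^1+2y^2)=\operatorname{div}\lambda .\tag{B.1}$$
Summing the conservation laws of all seeker states in zone $i$ gives
$$g_{ii}-\sum_kp^i_{0k}=-\operatorname{div}(y^1+y^2)_i .$$
So rebalancing is possible, and it has the divergence used to define $B$.

If $y$ attains $B$, then $y^1+2y$ has divergence $-\operatorname{div}\lambda$. Hence $S+2B\ge W$.

Let $y^*$ attain $W$, and let $\bar y^1$ be $y^1$ reversed. Both $y^*+y^2$ and $(y^*+\bar y^1)/2$ have divergence $-\operatorname{div}(y^1+y^2)$. Hence $B\le W+D$ and $B\le(W+S)/2$. With Eqn. (B.1), these three inequalities give Eqn. (6).

### B.3 Vehicle Counts

Let $X=\sum x_{ij}$. We have $S=\sum_{i\ne j}g_{ij}=\sum_{i,j}c_{ij}$, so $X\le S+\Lambda$. For $j\ne i$, we have $x_{ij}\ge c_{ij}e^{-h_{ij}}$. This is at least $g_{ij}$ minus the rates of the other two streams, so $X\ge S-\Lambda$.

Matches occur at rate at most $\Lambda$, so the number of full vehicles lies in $[D-\frac32\Lambda,\ D+\Lambda]$. Feasibility bounds the number of vehicles on pickups by $\Lambda$.

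By the triangle inequality, $B$ is attained by direct shipments from surplus zones to deficit zones. Their total rate is at most $\sum_ig_{ii}\le\Lambda$. The rebalancing fleet therefore lies in $[B,\ B+\Lambda/3]$.

Adding these counts gives $|M-(U+S+D+B)|\le5\Lambda$. Weighting them by passengers gives $|P-(S+2D)|\le5\Lambda$. This proves Eqn. (5). Setting weights to zero affects none of these steps. ∎

## Appendix C. Matching at a Station, and Proof of Lemma 2

We use $se^{-h/2}\le g\le se^{-h/3}$, together with $(\lambda-a)/2\le s\le\lambda$ from Eqn. (8).

1. If $a\ge\lambda/3$, the claim is immediate. Otherwise $s\ge\lambda/3$, and
$$\Delta\ge C(1-e^{-h})+\tfrac\lambda3e^{-h}\ge\min\{C,\lambda/3\}.$$

2. Here $s\ge\lambda/3$, so $e^{-h/2}\le g/s\le3\Delta/\lambda$. Also $2V(1-e^{-h/3})\le2s=\lambda-a+g\le\lambda+\Delta$. Combining the two gives the claim.

3. We have $\theta\le s(1-e^{-h/2})\le\lambda(1-e^{-h})$. Now use $1-e^{-h}\le h$ and $C(1-e^{-h})=a\le\lambda$.

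4. Eqn. (7) and (8) give $\lambda\le C+2V+4h$, so $h\ge Q/4$. Then $C'=Ce^{-h}+g\le2\lambda e^{-Q/12}$.

5. Here $1-e^{-h}=a/C\le1/2$, so $h<1$. Then $s=2h\le2$ and $a\ge\lambda-2s\ge\lambda-4$. ∎

## Appendix D. Corridor Flows, and Proofs of Lemmas 3–5

Once the rates $h_{ij}$ of a steady state are fixed, Eqn. (4) is linear in the streams. We may therefore label vehicles by where their passengers boarded. Strays of every label pass a given station unmatched in the same proportion $e^{-h}$.

### D.1 Proof of Lemma 3

Passengers other than those of the trunk have total mileage $O(n\Lambda)=O(n^8q)$. Two trunk passengers share a vehicle only in a twin. Vehicles carrying trunk passengers thus have rate $\nu-\theta_*$, and each travels a distance $\ell$. Hence
$$\mathcal L=\nu\ell+O(n^8q),\qquad S+D=(\nu-\theta_*)\ell+O(n^8q).$$

Each of the $\ell-O(n)$ zone boundaries west of the blocks is crossed by occupied vehicles only westward, at rate $\nu-\theta_*$. So $B\ge(\nu-\theta_*)(\ell-O(n))$. Reversing $y^1+y^2$ shows $B\le S+D$. Eqn. (5) completes the proof. ∎

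### D.2 Proof of Lemma 4

Feasibility follows from $u_i\ge2$. We use only the following properties of the switches.

- A switch in the cover has $u=2$ and $V\le2$.
- Any other switch has $h=O(n^{-8})$.

On the corridor these hold because $V=0$ and $h\le\alpha/u$.

*Blocks.* We show from west to east that strays enter each block at rate at most $1$. This is true of the first block. Consider a block station with $u=2$, $C\le1$ and $V\le2$. Lemma 2(4) gives $g\le C'\le1$, so $\theta=\lambda/2+O(1)$. This applies to every guard, and successively to all stations of a block in the cover.

Now consider a block outside the cover. At its switch, $a\le1$, and Lemma 2(3) gives $\theta=O(q/n^2)$. Thus $s$ and $C'$ both equal $\alpha+O(q/n^2)$. By Lemma 2(5), each of the three element stations opens vehicles at rate at most $2$, and lowers the stray rate by $\mu+O(1)$. The collector therefore has
$$C=\alpha-3\mu+O(q/n^2).$$
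Lemma 2(4), with $Q=2\mu$, gives $g\le C'\le1$ there, which completes the induction. The collector also has $a=C+O(1)$, so its twin rate is $3\mu/2+O(q/n^2)$.

Every vehicle opened at a switch ends at gate 1. At any other block station, all but a flow $O(1)$ of the opened vehicles are twins, which end at that station's gate. Each element lies in exactly one triple of the cover. By (F1),
$$V_k=V_k^*+O(q/n)\qquad(1\le k\le T).$$

*Gates and trunk.* If $C_k\le1$, then $C_k+2V_k\le\lambda_k-q/2$. Lemma 2(4) gives $g_k\le2\lambda_ke^{-q/24}\le1/T$, and (F2) gives $C_{k+1}\le C_k+1/T$. Starting from $C_1=0$, we obtain $C_{T+1}\le1$.

At the trunk, Lemma 2(4) with $Q=\nu-1$ gives $g\le1$. Its defect is therefore at most $2$, and $\theta_*\ge\nu/2-1$. ∎

### D.3 Proof of Lemma 5

Steps 1–4 place no restriction on the idle counts, or on $V$ at the switches.

*Step 1: All gates have small defects.* Let $\eta=n\nu=n^{-12}q$. Since $\theta_*>\nu/n$, Lemma 2(3) gives $C_{T+1}<\eta$. If $\Delta_k=C_{k+1}<\eta$, then Lemma 2(1) gives $C_k<\eta$, because $\eta<\lambda_k/3$. By backward induction, every $\Delta_k<\eta$.

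*Step 2: All targets are nearly met.* We have $\lambda_k\ge3q$ and $V_k\le3n^7q$. Lemma 2(2) gives
$$2V_k\le2V_k^*+q+\eta+6n^7q\cdot n^{-8}\le2V_k^*+2q .$$
Let $\zeta$ be the rate of eastbound vehicles leaving the last block with one passenger. The targets sum to half the eastbound demand, so (F1) gives $\sum_kV_k=\sum_kV_k^*+\zeta/2$. Consequently,
$$\zeta\le2Tq,\qquad V_k\ge V_k^*-Tq\quad(1\le k\le T).\tag{D.1}$$

*Step 3: Each gate $k\ge3$ is fed by a station with few strays.* Call guards, element stations and their passengers *light*. Call a light station *jammed* if its stray rate is at least $J=n^4q$.

Fix a jammed station $i$ with stray rate $C$. One of its passengers can share a vehicle with another light passenger in three ways.

- They form a twin at $i$. By Lemma 2(3), this has rate at most $\mu^2/J$.
- A light stray picks up the passenger at $i$. Light strays have rate at most $4n\mu$, and are matched there in proportion $a/C\le\mu/J$. This has rate at most $4n\mu^2/J$.
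- The passenger leaves $i$ alone, and the vehicle is matched at a later light station $i'$. All eastbound seekers leaving $i$ are matched at $i'$ in the same proportion $\pi$. Their rate is at least $J-\mu$, and $i'$ has callers at rate $\mu$, so $\pi\le\mu/(J-\mu)$. Summing over $i'$, this has rate at most $4n\mu^2/(J-\mu)$.

The three rates total $O(n\mu^2/J)=O(nq)$.

Gates 1 and 2 lie farthest east, so a vehicle counted in $V_k$ with $k\ge3$ carries only light passengers. At most three stations send trips to gate $k$. If all of them were jammed, then $V_k\le\zeta+O(nq)=O(nq)$. This contradicts $V_k\ge n^2q/2-Tq$. Hence no guard is jammed, and each element has a station that is not jammed.

*Step 4: An exact cover exists.* Let $\mathcal A$ be the set of blocks containing an element station that is not jammed. Their triples cover all elements, so $|\mathcal A|\ge m$.

A light station changes the stray rate by at most $\mu$. Since no guard is jammed, every switch has $a\le C\le J+\mu\le2J$. A switch in $\mathcal A$ also has $g\le C'\le J+2\mu\le2J$. Write $\theta^\tau$ for the twin rate at the switch of block $\tau$. Eqn. (8) gives
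$$\theta^\tau\ge\alpha/2-2J\qquad(\tau\in\mathcal A).$$

The vehicles counted in $V_1$ are those that carry a passenger from a switch. So $V_1\le n\alpha-\sum_\tau\theta^\tau$, and Eqn. (D.1) gives
$$\sum_\tau\theta^\tau\le m\alpha/2+Tq .$$
Both $nJ$ and $Tq$ are $O(\alpha/n)$. It follows that $|\mathcal A|\le m+O(1/n)$, so $|\mathcal A|=m$ and $\mathcal A$ is an exact cover. The same inequalities give $\theta^\tau=O(\alpha/n)$ for $\tau\notin\mathcal A$.

*Step 5: The idle counts identify the cover.* On the corridor, every switch has $V=0$. Hence $s=hu$ and $g=se^{-h/2}$. Since $a\le2J$, we also have $\alpha/3\le s\le\alpha$.

For $\tau\in\mathcal A$, we have $e^{-h/2}=g/s\le6/n^2$. So $h\ge1$ and $u=s/h\le\alpha$.

For $\tau\notin\mathcal A$, we have $1-e^{-h/2}=\theta^\tau/s=O(1/n)$. So $h<1/3$ and $u=s/h>\alpha$. ∎
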